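\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,parskip,amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\calL}{\mathcal L}
\newcommand{\calP}{\mathcal P}
\newcommand{\calS}{\mathcal S}
\newcommand{\calR}{\mathcal R}
\newcommand{\calK}{\mathcal K}
\newcommand{\btau}{\boldsymbol\tau}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{Infinite-time exact controllability of retarded parabolic systems\\ with delays in the leading term}
\author{Claude}
\date{Autonomous unpublished manuscript}

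\begin{document}
\maketitle

\begin{abstract}
We study the system $\dot z(t)=-(L+c)z(t)+\sum_{j=1}^m\kappa_jLz(t-\tau_j)+Bu(t)$, where $L$ is self-adjoint and strictly positive, the $\kappa_j$ are real, $\sum|\kappa_j|\le1$, and $c\ge0$ (with $c>0$ if $\sum\kappa_j=1$). For an infinite-time admissible $B$ with any Hilbert input space, we prove that exact controllability of the present state in infinite time is equivalent to a Hautus test. For bounded $B$ and resonant delays, for instance one delay with $|\kappa_1|=1$, the test compares this parabolic system with conservative ones. If $c=0$, every state is reachable precisely when the Schr\"odinger equation for $L$ is exactly controllable by $B$. If $c>0$, the reachable space is $D(L^{1/4})$ precisely when the wave equation is. For the heat equation with non-resonant delays, a non-dense open control region always reaches fewer states than the whole domain does.
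\end{abstract}

\noindent{\bf 2020 Subject Classification:} 93B05, 93B03, 93C23, 34K30, 35R10

\section{Introduction}

The heat equation smooths its solutions. A control acting in a subdomain can only produce states that are smooth away from that subdomain, so exact controllability is impossible however long one waits. We show that this can change when the heat flux responds to earlier temperature gradients as well as to the present one. The states reachable in infinite time are then governed by the wave equation or by the Schr\"odinger equation.

We consider the retarded system
\begin{equation}\label{eq:sys}
\left\{\begin{array}{ll}
\dot z(t)=-(L+c)z(t)+\sum_{j=1}^m\kappa_jLz(t-\tau_j)+Bu(t),&t>0,\\
z(t)=0,&t\le0,
\end{array}\right.
\end{equation}
in a Hilbert space $X$. The operator $L$ is self-adjoint, with $L\ge\ell$ for some $\ell>0$. The input takes values in a Hilbert space $U$, and $B$ may be unbounded. Throughout the paper,
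\begin{equation}\label{eq:hyp}
0<\tau_1<\dots<\tau_m,\quad \kappa_j\in\RR\setminus\{0\},\quad \sum_j|\kappa_j|\le1,\quad c\ge0,\quad c>0\ \hbox{ if }\ \sum_j\kappa_j=1.
\end{equation}
Thus the delayed diffusion may be as strong as the instantaneous one. The last condition prevents $0$ from being a characteristic root. For \eqref{eq:sys}, controllability always refers to the present state $z(t)$, not to its history, and to square integrable inputs on an infinite time interval. This is the notion used in \cite{JP,HJPP}.

Our starting point is the work of Kapica, Partington and Zawiski \cite{KPZ}. They calculate the energy $J$ of the impulse response of a scalar equation with one delay. From it they obtain a sufficient condition for admissibility of diagonal systems with scalar input and a bounded delay operator, and they point out the difficulty of unbounded delay operators. Controllability is named as a further aim of this line of work in \cite{ZP}. For $\dot z(t)=-az(t)-az(t-\tau)$ the formula in \cite{KPZ} gives $J=\frac14(\tau+\frac1a)$. This does not tend to zero as $a\to\infty$, which suggests that high modes can be excited at a bounded cost. We follow that suggestion. Unlike \cite{KPZ}, we do not treat complex eigenvalues or independent delay coefficients for the individual modes.

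Well-posedness and stability for delays in the leading term are studied in \cite{DKS,BS}. Approximate controllability of the present state of abstract retarded systems is treated in \cite{Klamka}, and null controllability for lower-order delays in \cite{Khodja}. For diagonal Volterra equations with scalar input, \cite{HJPP} reduces exact controllability to an interpolation problem and solves it for exponential kernels. Without delay, the Hautus test of Russell and Weiss \cite{RW} is necessary for exact controllability but in general not sufficient \cite{JZ}. Its version for unitary groups is both necessary and sufficient \cite{Liu,BZ,Miller}. We know of no earlier test of this kind for \eqref{eq:sys}.

Under \eqref{eq:hyp}, Theorem~\ref{thm:main} shows that an infinite-time admissible $B$ gives exact controllability if and only if, for some $\eta$ and $C$,
\[
\|x\|^2\le C\Big(J(a)\|B^*x\|^2+\rho_\eta(a)^{-2}\|(L-a)x\|^2\Big)\qquad(a\ge\ell,\ x\in D(L)).
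\]
Here $J(a)$ and $\rho_\eta(a)$ are determined by the scalar equation in which the number $a$ replaces $L$. Neither discreteness of the spectrum nor commensurability of the delays is required.

The main consequence is Theorem~\ref{thm:cons}. For Dirichlet conditions on a bounded domain $\Omega$, an open set $\mathcal O\subset\Omega$ and any $\tau>0$, it gives the following.
\begin{itemize}
\item The reachable space of $\dot z=\Delta z(t)+\Delta z(t-\tau)+1_{\mathcal O}u$ is all of $L^2(\Omega)$ if and only if the Schr\"odinger equation is exactly controllable from $\mathcal O$ in some time. In a rectangle every non-empty open set will do.
\item For $c>0$, the reachable space of $\dot z=\Delta z(t)-cz(t)\pm\Delta z(t-\tau)+1_{\mathcal O}u$ is $D((-\Delta)^{1/4})$ if and only if the wave equation is exactly controllable from $\mathcal O$ in some time. The geometric control condition thus appears in a parabolic problem.
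\end{itemize}
Russell's classical principle \cite{Russell} passes from waves to null controllability of the heat equation and has no converse. Here both implications hold. For several delays satisfying \eqref{eq:hyp}, Corollary~\ref{cor:heat} determines when a non-dense open control region reaches as many states as the whole domain. Commensurability of the delays is necessary for this. (For its role in the control of difference equations see \cite{CMS}.)

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} treats first one spectral component and then the whole system, and ends with the comparison theorem. Section~\ref{sec:ex} applies the results to the heat equation. The lattice point estimates are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We write $f\lesssim g$ if $f\le Cg$ with $C$ depending only on $\ell$, $c$, the $\kappa_j$ and the $\tau_j$, and $f\asymp g$ if also $g\lesssim f$. The spectral measure of $L$ is $E$, and $X_c:=\bigcup_{\Lambda}E([\ell,\Lambda])X$ is a core for $L$. We take $B\in\calL(U,X_{-1})$, where $X_{-1}$ is the dual of $D(L)$ with pivot space $X$. Thus $B^*\in\calL(D(L),U)$.

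The Laplace transform maps $L^2(0,\infty;U)$ isometrically onto $H^2(\CC_+;U)$, with boundary measure $d\omega/2\pi$. For $G$ in this Hardy space and a fixed aperture $C_0>1$ put
\[
G^\sharp(\omega):=\sup\{\|G(s)\|:\ s\in\CC_+,\ |s-i\omega|\le C_0\re s\}.
\]
As $\|G\|$ is majorised by the Poisson integral of its boundary values, the nontangential maximal theorem \cite[Chapter I]{Garnett} gives
\begin{equation}\label{eq:max}
\int_\RR G^\sharp(\omega)^2\,d\omega\le C(C_0)\|G\|_{H^2}^2.
\end{equation}

\subsection{The scalar retarded equation}

Define
\[
q(s):=1-\sum_j\kappa_je^{-s\tau_j},\qquad p_a(s):=s+c+aq(s).
\]
For $\re s\ge0$ we have $|1-q(s)|\le1$. If $a>0$ and $p_a(s)=0$ at such a point, taking real parts gives $c=0$ and $q(s)=0$. Then $s=0$, which \eqref{eq:hyp} excludes. Consequently $H_a:=1/p_a$ is $O((1+|s|)^{-1})$ in the closed right half-plane, locally uniformly in $a>0$.

Let $h_a\in L^2(0,\infty)$ have Laplace transform $H_a$. It is real-valued, depends continuously on $a$, and is the impulse response of \eqref{eq:sys} with $a$ in place of $L$. As in \cite{KPZ}, we use
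\[
J(a):=\|h_a\|^2=\frac1{2\pi}\int_\RR\frac{d\omega}{|p_a(i\omega)|^2}.
\]

\begin{defn}
For $0<\eta\le\frac12$ and $a\ge\ell$, the \textit{resolution} $\rho_\eta(a)$ is the largest $r\in(0,a/2]$ such that $\|h_b-h_a\|\le\eta\|h_a\|$ whenever $|b-a|\le r$.
\end{defn}

\subsection{The controllability problem}

On each space $E([\ell,\Lambda])X$ the coefficients of \eqref{eq:sys} are bounded. Variation of constants gives, for $x\in X_c$,
\[
\langle z(T),x\rangle=\int_0^T\langle u(T-t),(\Psi x)(t)\rangle\,dt,\qquad (\Psi x)(t):=B^*h_L(t)x,
\]
where $h_L(t)$ is defined by the functional calculus. The function $\Psi x$ belongs to $L^2(0,\infty;U)$ and has Laplace transform $B^*p_L(s)^{-1}x$.

\begin{defn}
The operator $B$ is \textit{(infinite-time) admissible} if $\|\Psi x\|\le K\|x\|$ on $X_c$ for some $K$. In that case $\Psi$ extends to $X$, and its adjoint is the forcing operator
\[
\Phi_\infty:L^2(0,\infty;U)\to X,\qquad \Phi_\infty u=\int_0^\infty h_L(t)Bu(t)\,dt .
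\]
The range $\calR(B)$ of $\Phi_\infty$ is the \textit{reachable space}. The system is \textit{exactly controllable in infinite time} if $\calR(B)=X$.
\end{defn}

The last property holds if and only if $\Psi$ is bounded below. It means that each $x\in X$ is a limit of states attained in finite time by inputs of norm at most $C\|x\|$, where $C$ does not depend on the accuracy.

For the comparison with conservative systems we need the following result \cite{Liu,BZ,Miller}; see also \cite[Section 6.6]{TW}.

\begin{prop}\label{prop:unitary}
Let $S$ be self-adjoint and $B$ bounded. The system $\dot\psi=iS\psi+Bu$ is exactly controllable in some finite time if and only if there is $C$ such that
\[
\|x\|^2\le C\big(\|B^*x\|^2+\|(S-a)x\|^2\big)\qquad(a\in\RR,\ x\in D(S)).
\]
\end{prop}

Split $x$ into its spectral parts near $a$ and away from $a$. Since $B$ is bounded, the inequality is seen to be equivalent to the \textit{wave packet condition for $S$}: there are $\epsilon,\delta>0$ such that $\|B^*x\|\ge\delta\|x\|$ whenever the spectral support of $x$ with respect to $S$ lies in an interval of length $\epsilon$.

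\section{The Hautus test for retarded parabolic systems}\label{sec:main}

\subsection{Analysis of one spectral component}

Assume for the moment that $\sum|\kappa_j|=1$. Put $\btau:=(\tau_1,\dots,\tau_m)$ and $\bar\tau:=\sum|\kappa_j|\tau_j$. The frequencies at which $q$ is small are indexed by
\[
\LL:=\{n\in\ZZ^m:\ (-1)^{n_j}\kappa_j>0\hbox{ for all }j\},
\]
a coset of $2\ZZ^m$. For $n\in\ZZ^m$ let
\[
\omega_n:=\frac\pi{\bar\tau}\sum_j|\kappa_j|n_j,\qquad e_n:=\omega_n\btau-\pi n .
\]
Both depend linearly on $n$. The vector $e_n$ lies in the hyperplane $\{e:\sum|\kappa_j|e_j=0\}$, which does not contain $\btau$. Hence
\begin{equation}\label{eq:norms}
|e_n+t\btau|\asymp|e_n|+|t|\quad(t\in\RR),\qquad |n|\asymp|e_n|+|\omega_n| .
\end{equation}
For $n\in\LL$, with $e_n$ and $v\in\CC$ in bounded sets, we have
\begin{equation}\label{eq:q}
q(i\omega_n+v)=\sum_j|\kappa_j|\big(1-e^{-i(e_n)_j-v\tau_j}\big)=\bar\tau v+O(|v|^2+|e_n|^2).
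\end{equation}

The intervals $I_n:=\{\omega:|\omega\tau_j-\pi n_j|\le\pi\hbox{ for all }j\}$, $n\in\LL$, cover $\RR$. If $\omega\in I_n$, then $|e_n|+|\omega-\omega_n|\lesssim1$ by \eqref{eq:norms}. We can therefore fix $R\ge1$ such that, for every $\lambda\ge\ell$, the interval $[-6\lambda,6\lambda]$ is covered by the $I_n$ with $n$ in
\[
\LL_\lambda:=\{n\in\LL:\ |e_n|\le R,\ |\omega_n|\le R\lambda\}.
\]
Applying \eqref{eq:norms} to differences shows that only boundedly many $n$ with $|e_n|\le R$ have $\omega_n$ in a given unit interval. We refer to this fact as \textit{sparsity}.

To $n\in\LL_\lambda$ we attach a \textit{weight} $w_n$ and a \textit{width} $y_n\in(0,\infty]$, both depending on $\lambda$:
\begin{equation}\label{eq:weights}
N_n:=c\lambda+\omega_n^2+\lambda^2|e_n|^2,\qquad w_n:=\frac1{N_n},\qquad y_n:=\frac{N_n}{|\omega_n|}.
\end{equation}
Here $N_n>0$, because $0\in\LL$ implies $c>0$. We shall see that $H_a$ has a peak near the frequency $\omega_n+t_n(a)$, where
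\[
t_n(a):=-\frac{\omega_n}{1+a\bar\tau}.
\]
Informally, $w_n$ is the energy of this peak and $y_n$ is the change in $a$ needed to displace it.

If $\sum|\kappa_j|<1$ we put $\LL_\lambda:=\emptyset$. In both cases we add one index $*$, with $w_*:=1/\lambda$ and $y_*:=\lambda$, and define
\[
\calP_\lambda:=\{n\in\LL_\lambda:\ y_n\le\varepsilon\lambda\}\cup\{*\},\qquad W_\lambda:=\sum_{n\in\calP_\lambda}w_n .
\]
Here $\varepsilon:=M^{-2}$, and $M$ is a large integer depending only on $\ell$, $c$, the $\kappa_j$ and the $\tau_j$. It is chosen in the proof of Lemma~\ref{lem:obs}, which does not use the lemma and propositions of this subsection.

The next lemma, proved in the Appendix, shows that the discarded indices are accounted for by $*$.

\begin{lem}\label{lem:far}
For $\lambda\ge\ell$ we have $\sum_{n\in\LL_\lambda\setminus\calP_\lambda}w_n\lesssim1/\lambda$.
\end{lem}

\begin{prop}\label{prop:single}
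Let $\lambda\ge\ell$ and $a,b\in[\lambda/2,3\lambda]$. Then
\begin{align}
J(a)&\asymp\frac1\lambda+\sum_{n\in\LL_\lambda}w_n\asymp W_\lambda\lesssim1,\label{eq:J}\\
\|h_a-h_b\|^2&\lesssim\sum_{n\in\calP_\lambda}w_n\min\Big\{1,\frac{|a-b|^2}{y_n^2}\Big\}.\label{eq:diff}
\end{align}
\end{prop}

\begin{proof}
We use the identity $H_a-H_b=(b-a)qH_aH_b$. If $\sum|\kappa_j|<1$, then $|p_a(i\omega)|\asymp\lambda+|\omega|$ and both assertions follow. Let $\sum|\kappa_j|=1$.

1. Let $n\in\LL_\lambda$ and $\omega=\omega_n+t$ with $|t|\lesssim1$. By \eqref{eq:q},
\[
p_a(i\omega)=c+i(1+a\bar\tau)(t-t_n(a))+O\big(\lambda(t^2+|e_n|^2)\big).
\]
If $\omega\in I_n$, the first equality in \eqref{eq:q} and \eqref{eq:norms} give
\[
\re p_a(i\omega)\gtrsim c+\lambda(t^2+|e_n|^2),
\]
so the real part dominates the error term. Moreover $|t_n(a)|\asymp|\omega_n|/\lambda\lesssim1$, and hence $|t^2-t_n(a)^2|\lesssim|t-t_n(a)|$. It follows that
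\begin{equation}\label{eq:p}
|p_a(i\omega)|\asymp\lambda|t-t_n(a)|+N_n/\lambda\qquad(\omega\in I_n).
\end{equation}
The upper bound in \eqref{eq:p} holds for all $|t|\lesssim1$. For $|\omega|\ge6\lambda$ we have $|p_a(i\omega)|\asymp|\omega|$.

2. By point 1, $\int_{I_n}|H_a|^2\lesssim w_n$, while the integral over $|\omega|\ge6\lambda$ is comparable to $1/\lambda$. Each interval $|t-t_n(a)|\le N_n/\lambda^2$ contributes at least a fixed multiple of $w_n$. As $N_n\lesssim\lambda^2$, these intervals have bounded overlap by sparsity. This gives the first relation in \eqref{eq:J}, and Lemma~\ref{lem:far} gives the second. The third follows from sparsity and $w_n\le\omega_n^{-2}$, since each of the finitely many $n$ with $|\omega_n|<1$ has a weight that does not increase with $\lambda$.

3. On $I_n$ we have
\[
|q(i\omega)|\lesssim|t|+|e_n|^2\lesssim|t-t_n(b)|+\frac{|\omega_n|}\lambda+\frac{N_n}{\lambda^2},
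\]
so $|qH_b|\lesssim1/\lambda+1/y_n$ by \eqref{eq:p}. Together with point 2, this bounds $\int_{I_n}|H_a-H_b|^2$ by a multiple of the $n$-th term of \eqref{eq:diff} when $n\in\calP_\lambda$. On the other $I_n$, $n\in\LL_\lambda$, and for $|\omega|\ge6\lambda$, we have $|qH_b|\lesssim1/\lambda$. By Lemma~\ref{lem:far} these sets contribute $O(|a-b|^2\lambda^{-3})$, which is the size of the term with index $*$.
\end{proof}

\begin{defn}
A positive function $r$ on $[\ell,\infty)$ is \textit{adapted} if there is $\gamma>0$ such that, for every $\lambda\ge\ell$, the set
\[
\calS_\lambda:=\Big\{n\in\calP_\lambda:\ \gamma y_n\le\inf_{[\lambda,2\lambda]}r\Big\}
\]
has total weight at least $\gamma W_\lambda$.
\end{defn}

\begin{cor}\label{cor:adapted}
Each function $\rho_\eta$ is adapted.
\end{cor}

\begin{proof}
Let $0<\gamma\le\frac12$. Let $Y\le\lambda$ be the least number such that the indices in $\calP_\lambda$ with $y_n\le Y$ have total weight at least $\gamma W_\lambda$. Those with $y_n<Y$ then have total weight less than $\gamma W_\lambda$. For $a\in[\lambda,2\lambda]$ and $|b-a|\le\gamma Y$, Proposition~\ref{prop:single} gives $\|h_a-h_b\|^2\lesssim(\gamma+\gamma^2)J(a)$. If $\gamma$ is small in terms of $\eta$, then $\rho_\eta(a)\ge\gamma Y$.
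\end{proof}

We call \eqref{eq:sys} \textit{resonant} if $q(i\omega)=0$ for some real $\omega\ne0$. Equivalently, $\sum|\kappa_j|=1$ and there is $\tau>0$ such that each $\tau_j/\tau$ is an integer, even if $\kappa_j>0$ and odd if $\kappa_j<0$. For one delay this means $|\kappa_1|=1$.

\begin{prop}\label{prop:scales}
\begin{itemize}
\item[(i)] Suppose that the delays are commensurate or that $\sum|\kappa_j|<1$. Put
\begin{equation}\label{eq:alpha}
\alpha:=\begin{cases}0&\hbox{if \eqref{eq:sys} is resonant and }c=0,\\ 1/2&\hbox{if \eqref{eq:sys} is resonant and }c>0,\\ 1&\hbox{otherwise.}\end{cases}
\end{equation}
Then $J(a)\asymp a^{-\alpha}$, $\rho_\eta(a)\gtrsim\eta a^\alpha$, and the function $a^\alpha$ is adapted.
\item[(ii)] If \eqref{eq:sys} is not resonant, then $\limsup_{a\to\infty}\rho_\eta(a)/\sqrt a=\infty$ for every $\eta$.
\end{itemize}
\end{prop}

\begin{proof}
For (i), by Proposition~\ref{prop:single} it suffices to check three facts: $W_\lambda\lesssim\lambda^{-\alpha}$; all widths satisfy $y_n\gtrsim\lambda^\alpha$; and some subset of $\calP_\lambda$ with widths $\asymp\lambda^\alpha$ has total weight $\gtrsim\lambda^{-\alpha}$. These are clear if $\sum|\kappa_j|<1$.

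Otherwise there is a non-zero $\nu\in\ZZ^m$ parallel to $\btau$, and $e_\nu=0$. By sparsity there are only finitely many $n$ with $|e_n|\le R$ modulo $\ZZ\nu$. Hence the $n\in\LL_\lambda$ with $e_n\ne0$ have $N_n\gtrsim\lambda^2$, widths $\gtrsim\lambda$ and total weight $\lesssim1/\lambda$.

If $n\in\LL$ and $e_n=0$, then $q$ vanishes at $i\omega_n$ and at $i\omega_{n+2\nu}$. So there are no such $n$ in the non-resonant case, and the subset $\{*\}$ serves. In the resonant case the corresponding $\omega_n$ form a two-sided arithmetic progression, which omits $0$ if $c=0$. For these indices
\[
w_n=\frac1{c\lambda+\omega_n^2},\qquad y_n=|\omega_n|+\frac{c\lambda}{|\omega_n|}.
\]
The first two facts follow. For the third, take the indices with $|\omega_n|\asymp\lambda^\alpha$ when $\lambda$ is large, and $\{*\}$ when $\lambda$ is bounded.

Part (ii) follows from (i) unless $\sum|\kappa_j|=1$ and the delays are incommensurate. That case is treated in the Appendix.
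\end{proof}

\subsection{Analysis of the whole system}

We shall average a resolvent inequality over spectrally localised pieces of a vector, as is done for unitary groups in \cite{BZ,Miller}. There the localisation comes from the Fourier transform in time. Here we use high powers of rational functions, whose poles are placed at complex values $\zeta$ for which $p_\zeta$ has a zero in $\CC_+$.

From now on $\lambda$ runs through $\ell,2\ell,4\ell,\dots$. For $n\in\calP_\lambda\setminus\{*\}$ put $\theta_n:=-\sgn(\omega_n)My_n/\lambda$, so that $|\theta_n|\le1/M$. Define
\[
\beta_n(r):=\frac{r(1-e^{i\theta_n})^2}{(r-e^{i\theta_n})^2},\qquad \beta_*(r):=r\Big(\frac{M+1}{r+M}\Big)^{M+1}.
\]
For an integer $k\ge2$, $n\in\calP_\lambda$ and $\xi\in[\lambda,2\lambda]$ let
\[
g_{n,\xi}(a):=\beta_n(a/\xi)^k .
\]
The first lemma says that $g_{n,\xi}$ is concentrated within distance $y_n/\sqrt k$ of $\xi$.

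\begin{lem}\label{lem:conc}
With constants independent of $k$, $\lambda$ and $n\in\calP_\lambda$,
\begin{align}
\int_\lambda^{2\lambda}|g_{n,\xi}(a)|^2\frac{d\xi}{y_n}&\gtrsim k^{-1/2}&&(\lambda\le a\le2\lambda),\label{eq:c1}\\
\int_\lambda^{2\lambda}\frac{(a-\xi)^2}{y_n^2}|g_{n,\xi}(a)|^2\frac{d\xi}{y_n}&\lesssim k^{-3/2}\min\Big\{\frac a\lambda,\frac\lambda a\Big\}&&(a>0).\label{eq:c2}
\end{align}
\end{lem}

\begin{proof}
Put $t:=\log(a/\xi)$ and $v:=(\lambda/y_n)\sinh(t/2)$. For $n\ne*$,
\[
|\beta_n(e^t)|^{-1}=1+\frac{\sinh^2(t/2)}{\sin^2(\theta_n/2)}.
\]
The function $-\log\beta_*(e^t)$ has positive second derivative, vanishes at $0$ together with its derivative, and is at least $|t|-C$. In both cases, therefore, $|\beta_n(e^t)|^{-1}\ge1+c_1v^2$ for all $t$, and $|\beta_n(e^t)|^{-1}\le1+c_2v^2$ for $|t|\le1$, with fixed $c_1,c_2>0$.

If $a,\xi\in[\lambda,2\lambda]$ and $|\xi-a|\le y_n/(2\sqrt k)$, then $v^2\lesssim1/k$ and so $|g_{n,\xi}(a)|\gtrsim1$. This proves \eqref{eq:c1}.

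For \eqref{eq:c2} note that $(a-\xi)^2\le16y_n^2e^tv^2$ and $|d\xi|/y_n\le4|dv|$. As $y_n\le\lambda$, we also have
\[
e^t\le e^{2|t|}e^{-|t|}\lesssim(1+c_1v^2)^2\min\{a/\lambda,\lambda/a\}.
\]
It remains to use $\int_\RR v^2(1+c_1v^2)^{2-2k}\,dv\lesssim k^{-3/2}$.
\end{proof}

The second lemma recovers the observations of all the localised pieces from the single function $\Psi x$.

\begin{lem}\label{lem:obs}
If $M$ is large enough, then for every $k\ge2$ there is $C_k$ such that
\begin{equation}\label{eq:obs}
\sum_\lambda\sum_{n\in\calP_\lambda}w_n\int_\lambda^{2\lambda}\|B^*g_{n,\xi}(L)x\|^2\frac{d\xi}{y_n}\le C_k\|\Psi x\|^2\qquad(x\in X_c).
\end{equation}
\end{lem}

\begin{proof}
Let $G(s):=B^*p_L(s)^{-1}x$, so that $\|G\|_{H^2}=\|\Psi x\|$, and let $F(\zeta):=B^*(L-\zeta)^{-1}x$. If $s\in\CC_+$ and $p_\zeta(s)=0$, then $p_L(s)=q(s)(L-\zeta)$, and hence
\begin{equation}\label{eq:FG}
F(\zeta)=q(s)G(s).
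\end{equation}
The rational function $g_{n,\xi}$ has one pole and vanishes at infinity. If $\Gamma$ bounds a closed disc centred at this pole and disjoint from $[\ell,\infty)$, Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
B^*g_{n,\xi}(L)x=\frac1{2\pi i}\oint_\Gamma g_{n,\xi}(\zeta)F(\zeta)\,d\zeta .
\end{equation}

1. Let $n\ne*$. In this point all constants are independent of $M$. Take for $\Gamma$ the circle $|\zeta-\xi e^{i\theta_n}|=y_n$. For large $M$ and $\zeta\in\Gamma$,
\begin{equation}\label{eq:zeta}
|\zeta-\xi|\le3My_n\le\lambda/2,\qquad -\sgn(\omega_n)\im\zeta\ge My_n/2 .
\end{equation}
In particular $|\zeta|\asymp|1+\zeta\bar\tau|\asymp\lambda$. Put
\[
v_0:=-\frac{i\omega_n}{1+\zeta\bar\tau},\qquad d:=\frac{N_n}{\lambda^2}=\frac{y_n|\omega_n|}{\lambda^2}\le\varepsilon\frac{|\omega_n|}\lambda ,
\]
and note that $|\omega_n|\le y_n\le\lambda$. On the disc $|v-v_0|\le|\omega_n|/\lambda$, formula \eqref{eq:q} yields
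\[
p_\zeta(i\omega_n+v)=(1+\zeta\bar\tau)(v-v_0)+O(\lambda d).
\]
When $\varepsilon=M^{-2}$ is small, Rouch\'e's theorem gives a zero $s=i\omega_n+v$ of $p_\zeta$ with $|v-v_0|\lesssim d$. By \eqref{eq:zeta},
\[
\re v_0=\frac{-\omega_n\bar\tau\im\zeta}{|1+\zeta\bar\tau|^2}\gtrsim Md,\qquad
|v_0-it_n(\xi)|\lesssim\frac{|\omega_n||\zeta-\xi|}{\lambda^2}\lesssim Md .
\]
Thus, for large $M$, the point $s$ lies in $\CC_+$, in a cone of fixed aperture with vertex $i(\omega_n+t_n(\xi))$. Since $c\le N_n/\lambda\le|\omega_n|$, we have $|q(s)|=|s+c|/|\zeta|\lesssim|\omega_n|/\lambda$. By \eqref{eq:FG},
\begin{equation}\label{eq:F}
\sup_\Gamma\|F\|\lesssim\frac{|\omega_n|}\lambda\,G^\sharp(\omega_n+t_n(\xi)).
\end{equation}

2. For $n=*$ take for $\Gamma$ the circle $|\zeta+M\xi|=M\xi/4$. If $\zeta\in\Gamma$, $|s-M\xi|=M\xi/2$ and $M$ is large, then
\[
|p_\zeta(s)-(s-M\xi)|\le c+\tfrac14M\xi+\tfrac54M\xi e^{-M\ell\tau_1/2}<\tfrac12M\xi .
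\]
So $p_\zeta$ has a zero with $|s-M\xi|<M\xi/2$. It satisfies $|s-i\xi|\le5\re s$ and $|q(s)|\le2$. With $C_0\ge5$ we obtain $\sup_\Gamma\|F\|\le2G^\sharp(\xi)$. We now fix $M$.

3. In both cases $\Gamma$ has length $O(y_n)$, and $|g_{n,\xi}|\le C^k$ on $\Gamma$. For $n=*$, \eqref{eq:cauchy} gives
\[
\frac{w_*}{y_*}\|B^*g_{*,\xi}(L)x\|^2\le C_k\,G^\sharp(\xi)^2,
\]
so these terms contribute at most $C_k\int(G^\sharp)^2$ to \eqref{eq:obs}. For $n\ne*$ we use \eqref{eq:F}, together with $w_ny_n=1/|\omega_n|$ and $|t_n'(\xi)|\asymp|\omega_n|/\lambda^2$, to get
\[
\frac{w_n}{y_n}\|B^*g_{n,\xi}(L)x\|^2\le C_k\,G^\sharp(\omega_n+t_n(\xi))^2\,|t_n'(\xi)| .
\]
Fix $n$, integrate over $[\lambda,2\lambda]$, and sum over those $\lambda$ for which $n\in\calP_\lambda$. The function $t_n$ is monotone, and $|t_n|\le1/\bar\tau$ on the intervals concerned. The sum is therefore at most
\[
C_k\int_{|\omega-\omega_n|\le1/\bar\tau}G^\sharp(\omega)^2\,d\omega .
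\]
By sparsity these intervals have bounded overlap as $n$ varies, and \eqref{eq:max} completes the proof.
\end{proof}

\begin{prop}\label{prop:suff}
Let $r$ be adapted, and suppose that for some $C$
\begin{equation}\label{eq:hautus}
\|x\|^2\le C\Big(J(a)\|B^*x\|^2+r(a)^{-2}\|(L-a)x\|^2\Big)\qquad(a\ge\ell,\ x\in D(L)).
\end{equation}
Then $\Psi$ is bounded below on $X_c$.
\end{prop}

\begin{proof}
For $n\in\calS_\lambda$ put $\pi_n:=w_n/\sum_{n'\in\calS_\lambda}w_{n'}$. These numbers sum to $1$. For $\xi\in[\lambda,2\lambda]$ we have $r(\xi)\ge\gamma y_n$ and, by \eqref{eq:J}, $\pi_nJ(\xi)\lesssim w_n/\gamma$.

Let $x\in X_c$ and apply \eqref{eq:hautus} with $a=\xi$ to the vector $g_{n,\xi}(L)x$. Multiply by $\pi_n/y_n$, integrate over $[\lambda,2\lambda]$, and sum over $n\in\calS_\lambda$ and over $\lambda$. We estimate the left side by the spectral theorem and \eqref{eq:c1}, the first term on the right by \eqref{eq:obs}, and the second by the spectral theorem and \eqref{eq:c2}. Since $\sum_\lambda\min\{a/\lambda,\lambda/a\}\le4$, the result is
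\[
k^{-1/2}\|x\|^2\le C_k'\|\Psi x\|^2+C'k^{-3/2}\|x\|^2,
\]
where $C'$ does not depend on $k$. Now choose $k\ge2C'$.
\end{proof}

We can now prove the general test.

\begin{thm}\label{thm:main}
Assume \eqref{eq:hyp} and let $B\in\calL(U,X_{-1})$ be admissible. The following are equivalent.
\begin{itemize}
\item[(a)] System \eqref{eq:sys} is exactly controllable in infinite time.
\item[(b)] There are $\eta\in(0,\frac12]$ and $\delta>0$ such that $J(a)^{1/2}\|B^*x\|\ge\delta\|x\|$ for all $a\ge\ell$ and all $x$ in the range of $E_a:=E([a-\rho_\eta(a),a+\rho_\eta(a)])$.
\item[(c)] Inequality \eqref{eq:hautus} holds with $r=\rho_\eta$ for some $\eta\in(0,\frac12]$ and some $C$.
\end{itemize}
If the delays are commensurate, or if $\sum|\kappa_j|<1$, these conditions are also equivalent to
\begin{itemize}
\item[(d)] With $\alpha$ given by \eqref{eq:alpha}, there is $C$ such that
\[
\|x\|^2\le C\big(a^{-\alpha}\|B^*x\|^2+a^{-2\alpha}\|(L-a)x\|^2\big)\qquad(a\ge\ell,\ x\in D(L)).
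\]
\end{itemize}
\end{thm}

\begin{proof}
Write $K:=\|\Psi\|$ and $\rho:=\rho_\eta(a)$.

1. (a)$\Rightarrow$(b). The number $\mu:=J(a)^{1/2}\|B^*E_a\|$ is finite. For $x=E_ax$ the spectral theorem and the definition of $\rho_\eta$ give
\begin{equation}\label{eq:freeze}
\|\Psi x-h_a(\cdot)B^*x\|\le\|B^*E_a\|\Big(\int\|h_b-h_a\|^2\,d\langle E(b)x,x\rangle\Big)^{1/2}\le\eta\mu\|x\| .
\end{equation}
Hence $\mu\le K+\eta\mu$, so $\mu\le2K$. If $\|\Psi x\|\ge K_0\|x\|$ with $K_0>0$, then \eqref{eq:freeze} yields $J(a)^{1/2}\|B^*x\|\ge(K_0-2\eta K)\|x\|$. Take $\eta$ small.

2. (b)$\Rightarrow$(c). Let $\Sigma:=\{\omega:\rho|q(i\omega)|\le4|p_a(i\omega)|\}$. Outside $\Sigma$ we have $|p_{a+\rho}|\ge3|p_a|$, and thus $|H_{a+\rho}-H_a|\ge\frac23|H_a|$. Therefore
\[
\frac1{2\pi}\int_\Sigma|H_a(i\omega)|^2\,d\omega\ge\Big(1-\frac94\eta^2\Big)J(a)\ge\frac14J(a).
\]
For $x\in X_c$ apply $B^*$ to the identity $H_ax=p_L^{-1}x+qH_a\,p_L^{-1}(L-a)x$ and take $L^2$-norms over $\Sigma$. Admissibility gives
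\begin{equation}\label{eq:upper}
J(a)^{1/2}\|B^*x\|\le2K\big(\|x\|+4\rho^{-1}\|(L-a)x\|\big),
\end{equation}
and this extends to $D(L)$ by density. Now write $x=x'+x''$ with $x'=E_ax$. Then $\|x''\|\le\rho^{-1}\|(L-a)x\|$. Using (b) for $x'$ and \eqref{eq:upper} for $x''$, we get
\[
\delta\|x'\|\le J(a)^{1/2}\|B^*x\|+10K\rho^{-1}\|(L-a)x\| .
\]
This proves (c).

3. (c)$\Rightarrow$(a) follows from Corollary~\ref{cor:adapted} and Proposition~\ref{prop:suff}.

4. Under the additional assumption, Proposition~\ref{prop:scales}(i) shows that (c) implies (d). It also shows that (d) is \eqref{eq:hautus} for the adapted function $a^\alpha$, so (d) implies (a).
\end{proof}

\subsection{Comparison with conservative systems}

Let $B\in\calL(U,X)$. Then $\|\Psi x\|\le\|B\|\,\|J(L)^{1/2}x\|$, with equality for $U=X$ and $B=I$. By \eqref{eq:J}, $B$ is admissible. We recall Douglas' lemma \cite{Douglas}: for bounded Hilbert space operators, $\operatorname{Ran}T_1\subset\operatorname{Ran}T_2$ if and only if $\|T_1^*x\|\le C\|T_2^*x\|$ for some $C$ and all $x$. It gives
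\[
\calR(B)\subset\calR(I)=J(L)^{1/2}X,
\]
and shows that $\calR(B)=\calR(I)$ if and only if, for some $K_0>0$,
\begin{equation}\label{eq:full}
\|\Psi x\|\ge K_0\|J(L)^{1/2}x\|\qquad(x\in X).
\end{equation}

\begin{thm}\label{thm:cons}
Assume \eqref{eq:hyp} and let $B\in\calL(U,X)$.
\begin{itemize}
\item[(i)] Let \eqref{eq:sys} be resonant and $c=0$. Then $\calR(I)=X$. Moreover, $\calR(B)=X$ if and only if the Schr\"odinger equation $\dot\psi=iL\psi+Bu$ is exactly controllable in $X$ in some finite time.
\item[(ii)] Let \eqref{eq:sys} be resonant and $c>0$. Then $\calR(I)=D(L^{1/4})$. Moreover, $\calR(B)=D(L^{1/4})$ if and only if the wave equation $\ddot\psi+L\psi=Bu$ is exactly controllable in $D(L^{1/2})\times X$ in some finite time.
\item[(iii)] Let \eqref{eq:sys} be non-resonant. Suppose that for all large $a$ there is a unit vector $x_a\in D(L)\cap\ker B^*$ with $\|(L-a)x_a\|=O(\sqrt a)$. Then $\calR(B)\ne\calR(I)$.
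\end{itemize}
\end{thm}

\begin{proof}
1. In the resonant case $J(a)\asymp a^{-\alpha}$, so $\calR(I)=D(L^{\alpha/2})$. The operator $L^{\alpha/2}B\in\calL(U,X_{-1})$ is admissible, and \eqref{eq:full} says that it gives exact controllability. We apply Theorem~\ref{thm:main}(d) to this operator. Since
\[
|(b/a)^{\alpha/2}-1|\le|b-a|/a\lesssim a^{-\alpha}|b-a|\qquad(a,b\ge\ell),
\]
we may replace $B^*(L/a)^{\alpha/2}x$ by $B^*x$ in the test. So \eqref{eq:full} is equivalent to
\[
\|x\|^2\le C\big(\|B^*x\|^2+a^{-2\alpha}\|(L-a)x\|^2\big)\qquad(a\ge\ell,\ x\in D(L)).
\]
As $B$ is bounded, this holds if and only if, for some $\epsilon>0$, $B^*$ is uniformly bounded below on the spaces $E([a-\epsilon a^\alpha,a+\epsilon a^\alpha])X$, $a\ge\ell$.

2. For $\alpha=0$ this is the wave packet condition for $L$, and Proposition~\ref{prop:unitary} gives (i). For $\alpha=\frac12$ it is the wave packet condition for $L^{1/2}$. In the variables $\psi_\pm=\dot\psi\pm iL^{1/2}\psi$ the wave equation reads $\dot\psi_\pm=\pm iL^{1/2}\psi_\pm+Bu$. An interval of length less than $2\sqrt\ell$ meets the spectrum of at most one of the operators $\pm L^{1/2}$. The wave packet condition for this system is therefore the one for $L^{1/2}$, and (ii) follows.

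3. For (iii), suppose that \eqref{eq:full} holds. If $x=E_ax$, then $\|J(L)^{1/2}x\|\ge(1-\eta)J(a)^{1/2}\|x\|$. By \eqref{eq:freeze},
\[
\|B^*x\|\ge\big(K_0(1-\eta)-\eta\|B\|\big)\|x\| .
\]
Fix $\eta$ so small that the constant is positive. Splitting an arbitrary $x\in D(L)$ as $E_ax+(I-E_a)x$ then gives
\[
\|x\|\le C\big(\|B^*x\|+\rho_\eta(a)^{-1}\|(L-a)x\|\big).
\]
With $x=x_a$ we get $\rho_\eta(a)=O(\sqrt a)$, contrary to Proposition~\ref{prop:scales}(ii).
\end{proof}

\begin{rem}
When the equivalent conditions in (i) or (ii) hold, they also give a statement in finite time. By \eqref{eq:p}, $|p_a(i\omega)|\gtrsim a^{2\alpha-1}$, while $|p_a'(i\omega)|\lesssim a$. Hence $\|th_a(t)\|=\|H_a'\|_{H^2}\lesssim a^{2-2\alpha}\|h_a\|$. For $x\in E([\ell,\Lambda])X$, inequality \eqref{eq:full} therefore persists, with constant $K_0/2$, when $\Psi x$ is restricted to $(0,T)$ with $T=C\Lambda^{2-2\alpha}$ and $C$ large. By duality, $E([\ell,\Lambda])z(T)$ can be given any value $y\in E([\ell,\Lambda])X$ by an input of norm at most $C'\|L^{\alpha/2}y\|$. Neither $C$ nor $C'$ depends on $\Lambda$.
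\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Interior control of the heat equation}

Let $\Omega$ be a bounded domain in $\RR^d$ and $L=-\Delta$ with Dirichlet conditions, or let $\Omega$ be a closed connected Riemannian manifold and $L=1-\Delta$. Take $X=U=L^2(\Omega)$, and let $B$ be multiplication by $1_{\mathcal O}$ for an open set $\mathcal O\subset\Omega$.

\begin{cor}\label{cor:heat}
Assume \eqref{eq:hyp}, and suppose that $\mathcal O$ is not dense in $\Omega$. Controls supported in $\mathcal O$ have the same reachable space as controls on all of $\Omega$ if and only if \eqref{eq:sys} is resonant and one of the following holds:
\begin{itemize}
\item[(i)] $c=0$ and the Schr\"odinger equation is exactly controllable from $\mathcal O$ in some time;
\item[(ii)] $c>0$ and the wave equation is exactly controllable from $\mathcal O$ in some time.
\end{itemize}
The reachable space is then $L^2(\Omega)$ in case (i) and $D(L^{1/4})$ in case (ii).
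\end{cor}

\begin{proof}
Only the vectors required in Theorem~\ref{thm:cons}(iii) remain to be found. On a small ball disjoint from $\overline{\mathcal O}$ choose a smooth real function $f$ with $|\nabla f|=1$, for instance the distance to a nearby point outside the closed ball. Let $\chi$ be smooth, compactly supported in the ball and of unit norm. Then $x_a:=\chi e^{i\sqrt af}$ has the required properties.
\end{proof}

The Schr\"odinger equation is exactly controllable from every non-empty open set in a rectangle \cite{Jaffard} and in a compact hyperbolic surface \cite{Jin}. In these geometries
\[
\dot z(t)=-Lz(t)-Lz(t-\tau)+1_{\mathcal O}u(t)
\]
reaches all of $L^2(\Omega)$ in infinite time, however small $\mathcal O$ and $\tau>0$ are.

For the wave equation on a closed manifold it is sufficient that every geodesic meets $\mathcal O$, and necessary that every geodesic meets $\overline{\mathcal O}$ \cite{RT,BLR}. On a flat two-dimensional torus with one delay and $\kappa_1=-1$, a small disc is thus as effective as the whole torus when $c=0$, but not for any $c>0$.

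Finally, take $m=2$, $\kappa_1=\kappa_2=\frac12$, $c>0$, and a non-dense $\mathcal O$ from which the wave equation is exactly controllable. Then $\mathcal O$ is as effective as $\Omega$ if and only if $\tau_2/\tau_1$ is rational.

\subsection{A rod with one boundary input}

Consider a rod whose heat flux is prescribed at one end:
\[
\left\{\begin{array}{ll}
\partial_tz(x,t)=\partial_x^2z(x,t)+\partial_x^2z(x,t-\tau),&0<x<\pi,\\
-\partial_xz(0,t)-\partial_xz(0,t-\tau)=u(t),\quad z(\pi,t)=0 .
\end{array}\right.
\]
This is \eqref{eq:sys} with $m=1$, $\kappa_1=-1$, $c=0$ and $U=\CC$. The eigenvalues of $L$ are $\lambda_k=(k-\frac12)^2$, $k\ge1$, and $B=\delta_0$ has coefficients $b_k=\sqrt{2/\pi}$. We show that $B$ is admissible and that $\calR(B)=L^2(0,\pi)$.

The inner products $\langle h_a,h_b\rangle$ can be found by the usual method for delay Lyapunov matrices \cite{Kharitonov}. Extend $h_a$ and $h_b$ by zero and put
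\[
V(t):=\int_\RR h_a(\sigma+t)h_b(\sigma)\,d\sigma,\qquad Z(t):=V(t)+V(t-\tau).
\]
For $0<t<\tau$ we have $V'(t)=-aZ(t)$ and $V'(t-\tau)=bZ(t)$, so $Z'=(b-a)Z$. The relation $V'(0+)-V'(0-)=\int_0^\infty(h_ah_b)'=-1$ gives $aZ(0)+bZ(\tau)=1$. As $2V(0)=Z(0)+b\int_0^\tau Z$, we obtain
\begin{equation}\label{eq:gram}
\langle h_a,h_b\rangle=\frac1{2(b-a)}\cdot\frac{be^{b\tau}-ae^{a\tau}}{be^{b\tau}+ae^{a\tau}}\qquad(a\ne b).
\end{equation}
Letting $b\to a$ recovers the value $J(a)=\frac14(\tau+\frac1a)$ from \cite{KPZ}.

The series $\sum|b_k|^2J(\lambda_k)$ diverges, so the summability condition used in \cite{KPZ} fails here. However, $|\lambda_j-\lambda_k|\ge(j-k)^2$. By \eqref{eq:gram}, the Gram matrix of the functions $b_kh_{\lambda_k}$ has positive entries and bounded row sums. Schur's test shows that $B$ is admissible.

By \eqref{eq:gram} again, as $a\to\infty$,
\[
\frac{\|h_{a+1}-h_a\|^2}{J(a)}\longrightarrow2-2\,\frac{\tanh(\tau/2)}{\tau/2}>0 .
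\]
The quotient is continuous and positive, so it is bounded away from zero for $a\ge\frac14$. For small $\eta$ we thus have $\rho_\eta(a)<1$ for all such $a$. The gaps between the $\lambda_k$ are at least $2$, so each $E_a$ has rank at most one. Since $J(a)|b_k|^2\ge\tau/(2\pi)$, condition (b) of Theorem~\ref{thm:main} holds, and $\calR(B)=L^2(0,\pi)$.

\section{Appendix}

Throughout this section $\sum|\kappa_j|=1$. Both proofs rest on a standard count from the geometry of numbers.

\begin{lem}\label{lem:count}
Let $Q\ge1$, $0<\delta\le R$ and $\calK(Q,\delta):=\{n\in\ZZ^m:|\omega_n|\le Q,\ |e_n|\le\delta\}$. If $\calK(Q,\delta)$ contains two linearly independent vectors, then $\#\calK(Q,\delta)\lesssim Q\delta$.
\end{lem}

\begin{proof}
Project onto two coordinates in which the two vectors remain independent. As $\pi n=\omega_n\btau-e_n$, the image of $\calK(Q,\delta)$ lies within distance $\delta$ of a segment of length $O(Q)$. Its convex hull is a non-degenerate lattice polygon, of area $A$ with $\frac12\le A\lesssim Q\delta$. By Pick's formula it contains at most $2A+2\le6A$ lattice points. If two elements $n,n'$ of $\calK(Q,\delta)$ have a common coordinate, then $|\omega_{n-n'}|\lesssim\delta$, so $|n-n'|\lesssim1$ by \eqref{eq:norms}. The fibres of the projection therefore have bounded cardinality.
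\end{proof}

\subsection{Proof of Lemma \ref{lem:far}}

The indices in question satisfy $N_n>\varepsilon\lambda|\omega_n|$.

Those with $|\omega_n|\le1+3c/\varepsilon$ belong to a finite set independent of $\lambda$, and each has $N_n\gtrsim\lambda$. If $\omega_n\ne0$ this follows from the inequality just stated. If $\omega_n=0$ it holds because $c>0$ or $e_n\ne0$. By sparsity, the indices with $|\omega_n|\ge\varepsilon\lambda/3$ contribute at most $\sum\omega_n^{-2}\lesssim1/\lambda$.

For every remaining index, $|\omega_n|>1$ and $\lambda|e_n|^2>\varepsilon|\omega_n|/3$. By \eqref{eq:norms} we then have $|n|\le T|e_n|^2$ for some $T\asymp\lambda$. As $w_n\le\lambda^{-2}|e_n|^{-2}$, it suffices to show that
\begin{equation}\label{eq:sum}
\sum\big\{|e_n|^{-2}:\ n\in\ZZ^m,\ 0<|n|\le T|e_n|^2,\ |e_n|\le R\big\}\lesssim T .
\end{equation}
Write $n=k\nu$ with $k\ge1$ and $\nu$ primitive. Then $|\nu|/(T|e_\nu|^2)\le k\le R/|e_\nu|$. Hence every $\nu$ that occurs satisfies $0<|e_\nu|\le R$ and $|\nu|\le RT|e_\nu|$. Summing $k^{-2}|e_\nu|^{-2}$, we see that its multiples contribute
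\[
O\big(\min\{|e_\nu|^{-2},\,T/|\nu|\}\big)
\]
to \eqref{eq:sum}.

Group these $\nu$ according to $Q\le|\nu|<2Q$, where $Q=1,2,4,\dots$. From each non-empty group remove one pair $\pm\nu$ with the least value of $|e_\nu|$. The removed vectors contribute $\lesssim\sum_QT/Q\lesssim T$.

Subdivide what is left according to $\delta/2<|e_\nu|\le\delta$, where $\delta=R,R/2,R/4,\dots$. If the class $(Q,\delta)$ is non-empty, then $Q\le RT\delta$. Any member of the class and a vector removed from the same group are independent elements of $\calK(CQ,\delta)$, for a fixed $C$. By Lemma~\ref{lem:count} the class has $O(Q\delta)$ members. Bounding the minimum by the geometric mean, we find that these classes contribute at most a constant times
\[
\sum_\delta\sum_{Q\le RT\delta}Q\delta\cdot\delta^{-1}(T/Q)^{1/2}\lesssim T\sum_\delta\delta^{1/2}\lesssim T .
\]
This proves \eqref{eq:sum}.\qed

\subsection{Proof of Proposition \ref{prop:scales}(ii)}

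Let the delays be incommensurate. Then $e_n\ne0$ for all $n\in\ZZ^m\setminus\{0\}$, while $\inf_{n\ne0}|e_n|=0$ by Dirichlet's approximation theorem. For real $\lambda\ge\ell$ put
\[
\|n\|_\lambda:=(\omega_n^2+\lambda^2|e_n|^2)^{1/2},\qquad \mu(\lambda):=\min_{n\in\ZZ^m\setminus\{0\}}\|n\|_\lambda .
\]
The two properties just noted give $\mu(\lambda)\to\infty$ and $\mu(\lambda)=o(\lambda)$ as $\lambda\to\infty$.

We use the classical device of looking at the values of $\lambda$ at which the best approximation changes. If the minimiser were unique up to sign for all large $\lambda$, it would be locally constant, hence eventually constant. This contradicts $\mu(\lambda)=o(\lambda)$. So there is a sequence of values $\lambda\to\infty$ at which there are two linearly independent minimisers $n',n''$. From now on $\lambda$ is a large member of this sequence. Lemma~\ref{lem:count}, applied to $\calK(\mu(\lambda),\mu(\lambda)/\lambda)$, gives
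\begin{equation}\label{eq:mu}
\mu(\lambda)^2\gtrsim\lambda .
\end{equation}

Fix $S\ge1$ and let $\mathcal Z:=\{n\in\calP_\lambda:y_n\le S\sqrt\lambda\}$. We claim that
\begin{equation}\label{eq:small}
\sum_{n\in\mathcal Z}w_n=o(W_\lambda).
\end{equation}
We may assume that $\mathcal Z$ is non-empty. It contains neither $*$ nor $0$, and each $n\in\mathcal Z$ satisfies
\[
\mu(\lambda)\le\|n\|_\lambda\le y_n\le S\sqrt\lambda .
\]
Thus $\calK(S\sqrt\lambda,S/\sqrt\lambda)$ contains $\mathcal Z$, $n'$ and $n''$. Lemma~\ref{lem:count} and \eqref{eq:mu} give $\sum_{n\in\mathcal Z}w_n\lesssim S^2/\lambda$.

On the other hand, fix $n\in\mathcal Z$. The vectors $n+2jn'+2kn''$, $j,k\in\ZZ$, are distinct elements of $\LL$. Their norms $\|\cdot\|_\lambda$ are at most $(1+2|j|+2|k|)S\sqrt\lambda$, so they lie in $\LL_\lambda$ for $|j|,|k|\le\lambda^{1/4}$. By \eqref{eq:J},
\[
W_\lambda\gtrsim\sum_{|j|,|k|\le\lambda^{1/4}}\frac1{S^2\lambda(1+|j|+|k|)^2}\gtrsim\frac{\log\lambda}{S^2\lambda}.
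\]
This proves \eqref{eq:small}.

For $|b-\lambda|\le\sqrt{S\lambda}$, estimates \eqref{eq:diff} and \eqref{eq:small} now give
\[
\|h_b-h_\lambda\|^2\lesssim\big(o(1)+S^{-1}\big)J(\lambda).
\]
Given $\eta$, for every sufficiently large $S$ we therefore have $\rho_\eta(\lambda)\ge\sqrt{S\lambda}$ for all large $\lambda$ in the sequence. Hence $\rho_\eta(\lambda)/\sqrt\lambda\to\infty$ along it.\qed

\end{document}
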